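# Optimal Regret for Online PCA via Cauchy–Schwarz

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nie, Kotłowski and Warmuth (2016) determined the minimax regret of online Principal Component Analysis (PCA) up to constant factors and showed that the Matrix Exponentiated Gradient (MEG) algorithms attain it. The difficult half of their result is the lower bound. We obtain it from one application of the Cauchy–Schwarz inequality, which reduces the problem to the overlap of two random subsets. The same calculation covers trace bounded and spectrally bounded instances, every subspace dimension and every number of trials. It uses no estimate of a random walk, no tail bound and no information inequality. We also include the standard upper bounds and a short proof that Gradient Descent (GD) is suboptimal under a loss budget.

**Keywords:** online PCA, minimax regret, lower bounds, $m$-sets, Matrix Exponentiated Gradient, Gradient Descent

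## 1. Introduction

Projecting a point $x\in\mathbb R^n$ onto a subspace with projection matrix $P$ leaves a squared error of $\operatorname{tr}((I-P)xx^\top)$. Online PCA is the repeated game built on this loss. Fix $1\le k<n$. In trial $t$ the algorithm picks a possibly random projection matrix $P_t$ of rank $k$. It then sees a positive semidefinite instance $X_t$ and pays $\operatorname{tr}((I-P_t)X_t)$. Its *regret* is its expected total loss minus the total loss $L^*$ of the best fixed rank $k$ projection.

Instances are *$L_1$-bounded* if $\operatorname{tr}X_t\le1$, which includes outer products of unit vectors. They are *$L_\infty$-bounded* if $X_t\preceq I$. The adversary is limited either to $T$ trials, or to finite sequences of any length that respect a *loss budget* $L^*\le B$. Throughout we write

$$m=n-k,\qquad r=\min\{k,m\},\qquad D=m\ln\frac nm,\qquad b=\frac{Tm}{n}.$$

From $1-1/x\le\ln x\le x-1$ we get

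$$km/n\le D\le k. \tag{1.1}$$

The main result of Nie et al. (2016) is the optimality of MEG, stated in their Corollaries 5.3, 5.5 and 5.7 and extended to small $T$ in their Appendix G. Table 1.1 summarizes it. We prove every row for all values of the parameters.

| Instances | Restriction | Order of the minimax regret | Attained by |
|---|---|---|---|
| $L_1$ | $T$ trials | $\min\{b,\sqrt{bD}\}$ | Loss MEG; also GD if $k\le n/2$ |
| $L_\infty$ | $T$ trials | $r\min\{T,\sqrt{T\ln(n/r)}\}$ | Gain MEG if $k\le n/2$; Loss MEG if $k\ge n/2$ |
| either | budget $B$ | $\sqrt{BD}+D$ | Loss MEG |

*Table 1.1: The main theorem, proved in Corollaries 5.3, 5.4 and 5.6 below.*

### 1.1 Related Work and Our Contribution

Nie et al. (2016) prove their lower bounds by estimating the expected loss of the best comparator on random diagonal instances. They combine a cited estimate for two experts with a Chernoff bound, lift it to many experts with a knockout tournament, and run tournaments in disjoint groups. This requires rounding both $n$ and $T$, and it applies only when $T$ is large enough. Four more theorems, with separate adversaries, treat small $T$.

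Other non-asymptotic proofs are known for $m=1$. Orabona and Pál (2015) estimate the maximum of independent random walks. The shortest proofs we know plant a slightly better expert and show by an information inequality that it is hard to identify. Gerchinovitz et al. (2020) do this with Fano's inequality and allow sparse losses; see also Sakaue (2026, Appendix E.3). To reach Table 1.1, these arguments need a further step from one expert to sets of experts.

Our contribution is Lemma C.1 and the resulting proof of Theorem 5.1. We keep the loss distributions of Nie et al., but we never estimate the loss of the best comparator and we plant nothing. All sets of size $m$ are handled at once, so there are no groups, no divisibility conditions and no separate adversaries for short games. This one argument replaces their Appendices F and G, except for a few lines on the zero budget case.

The argument has several antecedents. Computing the second moment of a mixture from two independent copies is standard in minimax testing (Ingster and Suslina, 2003). Lemma C.1 can be read as a comparison of linear loss regret with the log loss regret of Shtarkov (1987), and a Gaussian comparison of this kind is known (Vitale, 1996; Mourtada, 2023). The subset expansion in Lemma C.2 is due to Chvátal (1979). The zero budget adversary is random play, as in Abernethy et al. (2008).

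The upper bounds and their proofs are known (Tsuda et al., 2005; Warmuth and Kuzmin, 2008; Arora et al., 2013; Nie et al., 2016). For the lower bounds on GD we adapt the adversaries of Nie et al. (2013, 2016), and only the shorter accounting is ours. No lemma of those two papers is assumed.

### 1.2 Outline of the Paper

Section 2 defines the algorithms and Section 3 bounds their regret from above. Section 4 treats the suboptimality of GD. Section 5 gives the general lower bounds and deduces Table 1.1. Most proofs are in the appendices. The new argument is in Appendix C and needs only the definitions that open Section 4.

## 2. The Online Algorithms

Let $\mathcal W_j=\{W:0\preceq W\preceq I,\ \operatorname{tr}W=j\}$, the convex hull of the rank $j$ projection matrices. The expected loss in trial $t$ is $\operatorname{tr}(W_tX_t)$, where $W_t=\mathbb E[I-P_t]\in\mathcal W_m$. Every element of $\mathcal W_m$ can be realized in this way. We therefore identify an algorithm with a deterministic rule that maps past instances to $W_t\in\mathcal W_m$.

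Let $\eta\ge0$ be a learning rate and let $\Delta(U,V)=\operatorname{tr}(U\log U-U\log V+V-U)$. The MEG update is

$$V_1=\tfrac jn I,\qquad \widehat V_{t+1}=\exp(\log V_t+sX_t),\qquad V_{t+1}=\operatorname*{argmin}_{V\in\mathcal W_j}\Delta(V,\widehat V_{t+1}).$$

*Loss MEG* takes $(j,s)=(m,-\eta)$ and plays $W_t=V_t$. *Gain MEG* takes $(j,s)=(k,\eta)$ and plays $W_t=I-V_t$.

Let $\Pi$ be the projection onto $\mathcal W_m$ in Frobenius norm. GD and its Follow the Regularized Leader variant start from $W_1=\frac mnI$ and use

$$\text{GD: }\ W_{t+1}=\Pi(W_t-\eta X_t),\qquad\quad \text{FRL-GD: }\ W_{t+1}=\Pi\Big(-\eta\sum_{i\le t}X_i\Big).$$

## 3. Upper Bounds on the Regret

The *gain* of a projection $P$ is $\sum_t\operatorname{tr}(PX_t)$. Let $G^*$ be the largest gain of a rank $k$ projection.

**Theorem 3.1** *Let the instances be $L_\infty$-bounded, and let $B,G>0$ satisfy $L^*\le B$ and $G^*\le G$. With learning rates tuned to $B$, $G$ and $T$, respectively,*

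$$\mathcal R_{\rm Loss\ MEG}\le\sqrt{2BD}+D,\qquad \mathcal R_{\rm Gain\ MEG}\le\sqrt{2Gk\ln(n/k)},\qquad \mathcal R_{\rm GD}\le\sqrt{Tkm}.$$

*For $L_1$-bounded instances, GD can be tuned to have regret at most $\sqrt{Tkm/n}$.*

The proof is in Appendix A. A bound on the number of trials supplies both budgets, because $L^*$ is at most the loss of the constant parameter $\frac mnI$. We may take

$$(B,G)=(b,T)\ \text{ in the $L_1$ case},\qquad (B,G)=(mT,kT)\ \text{ in the $L_\infty$ case}. \tag{3.1}$$

## 4. Lower Bounds on the Regret of GD

All lower bounds in this paper use diagonal instances $X_t=\operatorname{diag}(\ell_t)$, following Warmuth and Kuzmin (2008). Call the coordinates *experts*, and call a set of $m$ experts an *$m$-set*. The diagonal $w_t$ of $W_t$ lies in

$$\mathcal S_m=\Big\{w\in[0,1]^n:\sum_iw_i=m\Big\},$$

the convex hull of the indicator vectors of the $m$-sets. Write $\ell(S)=\sum_{i\in S}\ell_i$. The total losses of the algorithm and of an $m$-set $S$ are

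$$L_A=\sum_tw_t\cdot\ell_t,\qquad L_S=\sum_t\ell_t(S),$$

and $L^*=\min_SL_S$. Hence any lower bound for this *$m$-set problem* is a lower bound for PCA.

*Bit vectors* $\ell_t\in\{0,1\}^n$ give $L_\infty$-bounded instances. *Unit bit vectors* $\ell_t=e_i$ give outer products, which belong to both instance classes. Playing $e_i$ is called *hitting* expert $i$.

**Theorem 4.1** *Let $k\le n/2$, $B\ge0$ and $\eta\ge0$. On unit bit vectors with loss budget $B$, both GD and FRL-GD have worst case regret at least*

$$\tfrac1{16}\max\big\{\min\{B,k\sqrt B\},\,k\big\}.$$

*For GD it is at least $\frac k{16}\max\{\sqrt B,1\}$.*

The proof is in Appendix B. The first bound is that of Nie et al. (2016, Theorems 4.1 and 4.3), and the rate $k\sqrt B$ for GD is stated in Nie et al. (2013). Loss MEG has regret $O(\sqrt{Bk}+k)$ by (1.1). So for $B\ge k^2$, both versions of GD lose a factor $\Omega(\sqrt k)$ on either instance class.

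## 5. General Lower Bounds and Optimal Algorithms

The idea is geometric. Fix $0<\beta<1$, draw the losses at random, and regard the variables $\beta^{L_S}$ as vectors in $L^2$. They all have the same length, and by convexity $\beta^{L_A}$ is no longer. If the regret never exceeds $R$, then $\beta^{L_A}\ge\beta^R\beta^{L_S}$ pointwise. The algorithm's vector therefore has cosine at least $\beta^R$ with every $\beta^{L_S}$. One vector cannot be close to many nearly orthogonal vectors, so $R$ must be large. Appendix C turns this into the following theorem.

**Theorem 5.1** *For all $1\le k<n$ and $T\ge1$, every algorithm for the $m$-set problem has worst case regret over $T$ trials at least*

$$\frac r{24}\min\Big\{\tau,\ \sqrt{\tau\ln(n/r)}\Big\},$$

*where $\tau=T/n$ for unit bit vectors and $\tau=T/4$ for bit vectors.*

### 5.1 Time Dependent Lower Bounds for $L_1$-Bounded Instances

**Theorem 5.2** *On $T$ unit bit vectors, every algorithm has worst case regret at least $\frac1{48}\min\{b,\sqrt{bD}\}$.*

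**Proof** If $k\ge n/2$, then $r=m$ and the bound of Theorem 5.1 equals $\frac1{24}\min\{b,\sqrt{bD}\}$.

If $k\le n/2$, we hit only the first $2k$ experts, as Nie et al. do. Their total weight is always at least $m-(n-2k)=k$. Scaling these weights down to total $k$ gives an algorithm for choosing $k$ out of $2k$ experts, and does not increase the loss. Any $k$ of these experts extend to an $m$-set at no cost, so the original regret is at least the regret in the smaller game. By Theorem 5.1 the latter can be made at least

$$\frac k{24}\min\Big\{\frac T{2k},\sqrt{\frac{T\ln2}{2k}}\Big\}\ \ge\ \frac1{48}\min\{T,\sqrt{Tk}\}.$$

Finally, $T\ge b$ and $k\ge D$. ∎

**Corollary 5.3** *For $T$ trials with $L_1$-bounded instances, the minimax regret is $\Theta(\min\{b,\sqrt{bD}\})$. This is $\Theta\big(m\sqrt{(T/n)\ln(n/m)}\big)$ when $T\ge n\ln(n/m)$. Loss MEG attains the rate, and so does GD when $k\le n/2$.*

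**Proof** The lower bound is Theorem 5.2. If $b\le D$, take $\eta=0$. Both algorithms then play $\frac mnI$ and lose at most $b$. If $b\ge D$, Theorem 3.1 and (3.1) bound the regret of Loss MEG by $3\sqrt{bD}$. The regret of GD is at most $\sqrt{bk}$, and $k\le2D$ when $k\le n/2$. ∎

### 5.2 Time Dependent Lower Bounds for $L_\infty$-Bounded Instances

**Corollary 5.4** *For $T$ trials with $L_\infty$-bounded instances, the minimax regret is $\Theta\big(r\min\{T,\sqrt{T\ln(n/r)}\}\big)$. Gain MEG attains this rate when $k\le n/2$, and Loss MEG attains it when $k\ge n/2$.*

**Proof** Theorem 5.1 gives the lower bound with constant $1/96$. Every algorithm has regret at most $rT$, since its loss is at most $mT$ and $G^*\le kT$. For $T\ge\ln(n/r)$, Theorem 3.1 and (3.1) bound the regret of the stated version of MEG by $3r\sqrt{T\ln(n/r)}$. ∎

### 5.3 Loss Budget Dependent Lower Bounds

**Theorem 5.5** *On unit bit vectors with loss budget $B\ge0$, every algorithm has worst case regret at least $\frac1{98}(\sqrt{BD}+D)$.*

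Appendix D derives this from Theorem 5.2 and a coupon collector calculation.

**Corollary 5.6** *With loss budget $B\ge0$ and either instance class, the minimax regret is $\Theta(\sqrt{BD}+D)$, and Loss MEG attains this rate.*

**Proof** Combine Theorem 5.5 with Theorem 3.1, tuned to the budget $\max\{B,D\}$. ∎

## 6. Conclusion

The time dependent lower bounds for online PCA follow from two facts: the algorithm plays in the convex hull of the $m$-sets, and two random $m$-sets tend to differ in many experts. The instance class enters only through a calculation for a single trial. We have not optimized the constants, and for $m=1$ our bound does not recover the sharp asymptotic constant of Orabona and Pál (2015).

## Appendix A. Proof of Theorem 3.1

We use two standard facts, which are needed only in this appendix.

- *The Golden–Thompson inequality* (Golden, 1965; Thompson, 1965): $\operatorname{tr}e^{M+N}\le\operatorname{tr}(e^Me^N)$ for symmetric $M,N$.
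- *The Pythagorean inequality for Bregman projections* (see Herbster and Warmuth, 2001; Warmuth and Kuzmin, 2008): if $\widehat V\succ0$ and $V$ minimizes $\Delta(\cdot,\widehat V)$ over $\mathcal W_j$, then $V\succ0$ and $0\le\Delta(U,V)\le\Delta(U,\widehat V)$ for all $U\in\mathcal W_j$. Likewise $\|U-\Pi(M)\|_F\le\|U-M\|_F$ for $U\in\mathcal W_m$.

**MEG.** Let $U$ be a rank $j$ projection. Since $0\preceq X_t\preceq I$, convexity gives $e^{sX_t}\preceq I+(e^s-1)X_t$. With the two facts above,

$$\begin{aligned}\Delta(U,V_t)-\Delta(U,V_{t+1})&\ge s\operatorname{tr}(UX_t)+\operatorname{tr}V_t-\operatorname{tr}\widehat V_{t+1}\\&\ge s\operatorname{tr}(UX_t)-(e^s-1)\operatorname{tr}(V_tX_t).\end{aligned}$$

Summing over the trials gives

$$s\sum_t\operatorname{tr}(UX_t)-(e^s-1)\sum_t\operatorname{tr}(V_tX_t)\le\Delta(U,V_1)=j\ln\frac nj. \tag{A.1}$$

Let $U$ be the best comparator and write $\eta=\ln(1+u)$. For Loss MEG, (A.1) bounds the algorithm's loss by $(1+1/u)(L^*\ln(1+u)+D)$. As $(1+u)\ln(1+u)\le u+u^2/2$, the regret is at most $uB/2+D/u+D$. Take $u=\sqrt{2D/B}$, the tuning of Freund and Schapire (1997).

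For Gain MEG, (A.1) shows that the algorithm gains at least $(G^*\ln(1+u)-k\ln\frac nk)/u$. As $\ln(1+u)\ge u-u^2/2$, the regret is at most $uG/2+\frac ku\ln\frac nk$. Take $u=\sqrt{2k\ln(n/k)/G}$.

**GD.** Let $U$ be a rank $m$ projection, so that $\|W_1-U\|_F^2=km/n$. Expanding $\|W_{t+1}-U\|_F^2\le\|W_t-\eta X_t-U\|_F^2$ and summing gives

$$\sum_t\operatorname{tr}((W_t-U)X_t)\le\frac{km}{2n\eta}+\frac\eta2\sum_t\|X_t\|_F^2 .$$

The last sum is at most $T$ in the $L_1$ case and $nT$ in the $L_\infty$ case. Minimizing over $\eta$ gives both bounds. ∎

## Appendix B. Proof of Theorem 4.1

On diagonal instances the parameters stay diagonal. Indeed, erasing the off-diagonal entries of a matrix in $\mathcal W_m$ keeps it in $\mathcal W_m$ and does not increase its distance to a diagonal matrix.

Let "clip" truncate each coordinate to $[0,1]$. The projection of $y$ onto $\mathcal S_m$ is $\operatorname{clip}(y+\gamma\mathbf 1)$ for any $\gamma$ that makes the total weight $m$, because this vector minimizes $\|w-y\|^2-2\gamma\sum_iw_i$ over the whole cube. So when expert $i$ is hit,

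$$w_t=\operatorname{clip}(z),\qquad w_{t+1}=\operatorname{clip}(z-\eta e_i+\gamma\mathbf 1).$$

Here $z=w_t$ for GD, while for FRL-GD $z$ is $-\eta\sum_{s<t}\ell_s$ plus a multiple of $\mathbf 1$. The new total weight is at most $m$ at $\gamma=0$ and at least $m$ at $\gamma=\eta$, so we can take $0\le\gamma\le\eta$. Thus *the weight of the hit expert drops by at most $\eta$, and no other weight drops.*

Lemma D.1 below gives regret at least $D/2\ge k/4$, which settles $B<1$. Assume $B\ge1$, so that $\lfloor B\rfloor\ge B/2$. Put $q=k+1$, and call experts $1,\dots,k$ *bad*. We compare against the $m$-set of all the other experts.

**Case $\eta\le1/\sqrt B$, both algorithms.** If $\eta=0$, hitting a bad expert repeatedly gives unbounded regret. Otherwise hit each bad expert $\lceil1/(4\eta)\rceil$ times. Its weight starts at $m/n\ge1/2$, so each hit costs at least $1/4$. The comparator pays nothing, and the regret is at least $k/(16\eta)\ge k\sqrt B/16$.

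**Case $\eta>1/\sqrt B$, FRL-GD.** Play $\lfloor B\rfloor$ rounds, each hitting $1,\dots,q$ in turn. The comparator pays $1$ per round. Let $\theta=\min\{\eta,1/q\}$.

After $j\le k$ hits of a round, the $q-j$ experts still to be hit share a weight $x$, and the $j$ already hit have no more. These $q$ experts have total weight at least $m-(n-q)=1$, so $x\ge1/q$. If $x<1$, the $j$ experts have weight $\max\{x-\eta,0\}\le x-\theta$, and hence $qx\ge1+j\theta$. This last inequality also holds when $x=1$.

A round therefore costs at least $\sum_{j=0}^k(1+j\theta)/q=1+k\theta/2$. The regret is at least

$$\lfloor B\rfloor\frac{k\theta}2\ge\frac B8\min\{k\eta,1\}\ge\frac18\min\{k\sqrt B,B\}.$$

**Case $\eta>1/\sqrt B$, GD.** Let $\theta=\min\{\eta,1\}$ and $\varepsilon=\theta/32$. To *drain* means to keep hitting the heaviest bad expert until the bad experts have total weight at most $\varepsilon$. Each such hit adds more than $\varepsilon/k$ to the regret and uses no budget, so we may assume that every drain ends. Drain once. Then play $\lfloor B\rfloor$ rounds, each consisting of a hit on expert $q$ followed by a drain.

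After any drain, $\sum_{i>k}(1-w_i)=\sum_{i\le k}w_i\le\varepsilon$, so $w_q\ge1-\varepsilon$. Also $\sum_{i\le q}w_i\le1+\varepsilon$. This second bound persists, since the remaining experts are never hit.

The hit on expert $q$ adds at least $-\varepsilon$ to the regret and lowers $w_q$ by $h=\min\{\eta-\gamma,w_q\}$. Expert $1$ gains $\min\{\gamma,1-w_1\}$, which cannot exceed $h$. One of $\gamma$ and $\eta-\gamma$ is at least $\eta/2$, so $h\ge\min\{\eta/2,1-\varepsilon\}\ge\theta/2$. During the next drain, expert $q$ must therefore regain at least $\theta/2-\varepsilon$.

Consider a trial of this drain in which expert $q$ gains $g\le\min\{\gamma,1\}$. Each of the $k-1$ bad experts that are not hit has weight at most $(1+\varepsilon)/2\le2/3$, and so gains at least $\min\{\gamma,1/3\}\ge g/3$. All these gains come out of the weight of the hit expert, which is the algorithm's loss. That loss is thus at least $kg/3$.

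Each round adds at least $\frac k3(\frac\theta2-\varepsilon)-\varepsilon\ge k\theta/8$ to the regret. Since $\theta\ge1/\sqrt B$, the total is at least $k\sqrt B/16$. ∎

## Appendix C. Proof of Theorem 5.1

Let $\ell$ be a random bit vector whose distribution is invariant under permutations of the experts, and fix $0<\beta<1$. For $m$-sets $S$ and $S'$, the expectation

$$\rho(d)=\mathbb E_\ell\,\beta^{\ell(S)+\ell(S')}$$

depends only on $d=|S\setminus S'|$. Below, $S$ and $S'$ are independent uniformly random $m$-sets.

**Lemma C.1** *If an algorithm has regret at most $R$ on all sequences of $T$ vectors from the support of $\ell$, then*

$$\beta^{2R}\le\mathbb E_{S,S'}\big[(\rho(d)/\rho(0))^T\big].$$

**Proof** Let $\ell_1,\dots,\ell_T$ be independent copies of $\ell$, and let $\mathbb E$ average over them. The convex function $w\mapsto\mathbb E_\ell\,\beta^{2w\cdot\ell}$ equals $\rho(0)$ at every vertex of $\mathcal S_m$, so it is at most $\rho(0)$ on $\mathcal S_m$. As $w_t$ depends only on the past, conditioning trial by trial gives $\mathbb E\,\beta^{2L_A}\le\rho(0)^T$.

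The regret bound says that $\beta^R\beta^{L_S}\le\beta^{L_A}$ for every $S$. Multiply by $\beta^{L_S}$ and average over $S$ and the losses. With $F=\mathbb E_S\,\beta^{L_S}$, Cauchy–Schwarz gives

$$\beta^R\rho(0)^T\ \le\ \mathbb E\big[\beta^{L_A}F\big]\ \le\ \sqrt{\mathbb E\,\beta^{2L_A}\cdot\mathbb E\,F^2}\ \le\ \sqrt{\rho(0)^T\;\mathbb E_{S,S'}\,\rho(d)^T},$$

where the last step uses $F^2=\mathbb E_{S,S'}\,\beta^{L_S+L_{S'}}$. Now square and divide by $\rho(0)^{2T}$. ∎

**Lemma C.2** *If $0\le a\le\ln(n/r)$, then $\mathbb E_{S,S'}\,e^{-ad}\le e^{-ar/3}$.*

**Proof** Complementing both sets preserves $d$, so we may assume that they have size $r$. Let $p=r/n\le1/2$. By the binomial theorem,

$$p^d=p^{\,r-|S\cap S'|}=p^r\sum_{J\subseteq S\cap S'}(1/p-1)^{|J|}.$$

A fixed $J\subseteq S$ is contained in $S'$ with probability $\prod_{0\le i<|J|}\frac{r-i}{n-i}\le p^{|J|}$. Hence

$$\mathbb E_{S,S'}\,p^d\le p^r\,\mathbb E_S\sum_{J\subseteq S}(1-p)^{|J|}=\big(p(2-p)\big)^r\le p^{r/3}.$$

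The last step holds because $p^2(2-p)^3$ increases on $[0,1/2]$ up to the value $27/32$. Finally write $e^{-a}=p^s$ with $0\le s\le1$. Jensen's inequality gives $\mathbb E\,p^{sd}\le(\mathbb E\,p^d)^s\le p^{sr/3}$. ∎

**Proof of Theorem 5.1** Put $\delta=\frac12\min\{1,\sqrt{\ln(n/r)/\tau}\}$ and $\beta=1-\delta$.

For unit bit vectors, let $\ell$ be uniform on $\{e_1,\dots,e_n\}$. Then

$$\rho(d)=\frac{(m-d)\beta^2+2d\beta+(k-d)}n=\rho(0)-\frac{d\delta^2}n\le\rho(0)\,e^{-d\delta^2/n},$$

where we used $\rho(0)\le1$. For bit vectors, let $\ell$ be uniform on $\{0,1\}^n$. Then

$$\rho(d)=\Big(\frac{1+\beta^2}2\Big)^{m-d}\Big(\frac{1+\beta}2\Big)^{2d}=\rho(0)\Big(1-\frac{\delta^2}{2(1+\beta^2)}\Big)^d\le\rho(0)\,e^{-d\delta^2/4}.$$

In both cases $(\rho(d)/\rho(0))^T\le e^{-\tau\delta^2d}$, and $\tau\delta^2\le\ln(n/r)$. By the two lemmas, the worst case regret $R$ satisfies $\beta^{2R}\le e^{-r\tau\delta^2/3}$. Since $0<\ln(1/\beta)\le\delta/(1-\delta)\le2\delta$,

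$$R\ge\frac{r\tau\delta}{12}=\frac r{24}\min\Big\{\tau,\sqrt{\tau\ln(n/r)}\Big\}.\qquad∎$$

## Appendix D. Proof of Theorem 5.5

**Lemma D.1** *For every algorithm there is a finite sequence of unit bit vectors with $L^*=0$ and regret at least $D/2$.*

**Proof** Hit independent uniformly random experts, and stop as soon as only $m$ experts have never been hit. The game ends almost surely, with $L^*=0$. Given the past, each trial costs the algorithm $m/n$ in expectation. While $j$ experts are untouched, the expected wait until one of them is hit is $n/j$. The expected total loss is therefore

$$\frac mn\sum_{j=m+1}^n\frac nj\ \ge\ \frac m2\sum_{j=m+1}^n\ln\frac j{j-1}=\frac D2,$$

where we used $\ln\frac j{j-1}\le\frac1{j-1}\le\frac2j$. Some finite sequence yields at least this loss. ∎

**Proof of Theorem 5.5** Let $R$ be the worst case regret under budget $B$. Lemma D.1 gives $D\le2R$, which suffices when $B\le D$.

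If $B\ge D$, then $nB/m\ge k\ge1$ by (1.1). So $T=\lfloor nB/m\rfloor$ satisfies $B/2\le b\le B$. By (3.1), every sequence of $T$ unit bit vectors respects the budget. Theorem 5.2 now gives

$$R\ge\tfrac1{48}\min\big\{B/2,\sqrt{BD/2}\big\}\ge\tfrac1{96}\sqrt{BD}.$$

Hence $\sqrt{BD}+D\le98R$. ∎
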